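# On the Limits of Gross Substitutability: A Dichotomy for Exchange Economies Given by a Demand Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Codenotti, Pemmaraju and Varadarajan compute approximate equilibria of an exchange market from a demand oracle, in time polynomial in log(1/ε). Their main hypothesis is that every two goods are weak gross substitutes. We determine which pairs of goods can be exempted from it. Markets are described by Lipschitz excess demand functions, and algorithms are deterministic. The algorithm is told the graph $H$ of exempted pairs, which touches $k$ goods.

For fixed $H$, a polynomial-time algorithm exists if and only if $H$ is a star. Every other graph forces $\Omega(\varepsilon^{-\max(1,\,k/2-3)})$ demand queries, and makes the problem PPAD-hard when the excess demand is given by a circuit. Thus one complementary pair can be tolerated, but two disjoint pairs cannot, even in a market with four goods. We also classify growing graphs. Outside stars, $2^{\Omega(k)}$ queries are needed already for some ε polynomial in $1/k$. For stars, time polynomial in $1/\varepsilon$ and in the Lipschitz constant always suffices, and the high-accuracy problem is equivalent to computing Tarski fixed points.

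## 1 Introduction

We begin with the model. Traders bring $n$ divisible goods to a market, sell them at prices $\pi\in\mathbf R^n_{++}$, and buy the bundles they like best. Units are chosen so that the total supply of each good is 1. An algorithm sees the traders only through their aggregate excess demand. Accordingly, a *market* in this paper is a continuous function $Z:\mathbf R^n_{++}\to\mathbf R^n$ that satisfies

- positive homogeneity, $Z(t\pi)=Z(\pi)$ for $t>0$;
- Walras' law, $\pi\cdot Z(\pi)=0$;
- nonnegativity of demand, $Z_j(\pi)\ge-1$.

Prices π are an *equilibrium* if $Z(\pi)\le0$. They are a *strong $(1+\varepsilon)$-approximate equilibrium* if $Z_j(\pi)\le\varepsilon$ for all $j$. A *demand oracle* takes rational π and $\sigma>0$, and returns $Z(\pi)$ with error at most σ in each coordinate.

Distinct goods $j$ and $l$ are *substitutes* if $Z_j$ is nondecreasing in $\pi_l$ and $Z_l$ is nondecreasing in $\pi_j$. The market satisfies *weak gross substitutability* (weak GS) if every two goods are substitutes. Our starting point is the following result.

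**Theorem 1 (Codenotti, Pemmaraju and Varadarajan [7, Theorem 12])** *Suppose that a market satisfies weak GS, has an equilibrium in $[2^{-L},1]^n$, and is $2^D$-Lipschitz on $[2^{-L-2},2]^n$. Given a demand oracle, a strong $(1+\varepsilon)$-approximate equilibrium can be computed in time polynomial in $n$, $L$, $D$ and $\log(1/\varepsilon)$.*

In [7] the Lipschitz condition is phrased as a bound on partial derivatives. The proof uses only the Lipschitz bound, and it uses the traders only through $Z$.

Weak GS consists of $\binom n2$ conditions, one for each pair of goods. A single pair such as cars and fuel is enough to put a market outside Theorem 1. We ask which of these conditions the theorem can do without.

**Previous Results.** Theorem 1 rests on an inequality of Arrow, Block and Hurwicz [1]. Codenotti, McCune and Varadarajan [6] relaxed its quantitative assumptions and analyzed tâtonnement. Bei, Garg and Hoefer [2] gave an ascending-price algorithm that uses aggregate demand queries. These algorithms are analyzed under weak GS for all pairs.

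At the other extreme, Papadimitriou and Yannakakis [16] proved exponential lower bounds for price adjustment when the excess demand has no sign restrictions. Theirs is the closest earlier lower bound, and it corresponds to exempting every pair. PPAD-hardness is known for separable piecewise-linear utilities [3], even at constant accuracy [10], and for non-monotone families of utilities [5]. In these reductions the number of complementary pairs grows with the instance. Chen, Paparas and Yannakakis [5] point out the gap between weak GS and the known hard cases, and ask for a dichotomy over families of utilities. We classify markets by where weak GS fails instead.

### Our Results

**Definition 2**

Let $H$ be a graph without isolated vertices whose vertices are $k\ge2$ of the goods. A market is an *$H$-market* if every two goods that are not adjacent in $H$ are substitutes. The graph is a *star* if one vertex, its *center*, lies on every edge. The other vertices of a star are its *leaves*.

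Nothing is required of the pairs in $H$, and the number of goods outside $H$ is unlimited. We consider deterministic algorithms that know $H$ and have a demand oracle. We assume a Lipschitz condition with a known parameter $K$ (Assumption 1 in Section 2). In this setting we prove the following about strong $(1+\varepsilon)$-approximate equilibria.

1. **Every graph other than a star is hard** (Theorem 11). For fixed $H$, the number of queries is $\Omega(\varepsilon^{-\max(1,\lceil k/2\rceil-3)})$. The problem is PPAD-hard when $Z$ is given by a circuit and ε is in binary. For growing $k$, the number of queries is $2^{\Omega(k)}$ for some $\varepsilon=\Theta(k^{-9})$. All of this holds with $K=O(k)$.

2. **The exponent has the right order** (Theorem 15). For every $H$, time $(nK/\varepsilon)^{O(k)}$ suffices.

3. **Stars are easier** (Theorems 15 and 16). For a fixed star, the time is polynomial in $n$, $\log K$ and $\log(1/\varepsilon)$. For stars of any size it is polynomial in $n$, $K$ and $1/\varepsilon$. With the logarithmic dependence, the problem for growing stars is equivalent to computing Tarski fixed points.

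So Theorem 1 extends to a fixed graph exactly when the graph is a star. The change at this boundary is abrupt. A large star admits an approximation scheme, but adding one disjoint pair to it makes the query complexity exponential in the number of leaves.

Our hard markets are specified by their excess demand. By Debreu's theorem [9], each of them agrees on any compact set of positive prices with the excess demand of utility-maximizing traders. We do not construct those utilities, and we make no claim about particular families such as CES.

Several ingredients are borrowed. Hiding an arbitrary vector field on a simplex inside a system with prescribed signs is an idea of Smale [18]. With our signs that simplex is repelling, and the main step of the lower bound shows that one more complementary pair can hold the prices on it. We handle boundaries by clipping, as in Robinson's normal maps [17]. The auxiliary Cobb-Douglas trader in Section 4 comes from [6]. The link between substitutes and monotone fixed points is classical [15], and Lemma 10 adapts a halving argument from [11].

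Section 2 states our assumption and the fixed point lower bounds we use. Section 3 builds the hard markets. Section 4 derives the lower bounds and gives the algorithms, and Section 5 lists what remains open.

## 2 Preliminaries

We write $\|\pi\|=\sum_j\pi_j$ and $\pi(T)=\sum_{j\in T}\pi_j$. The point of $[a,b]$ nearest to $t$ is $\mathrm{clip}(t;a,b)$. Lipschitz constants refer to the maximum norm, and logarithms of vectors are taken coordinatewise. Let $\Delta_R=\{\pi:\max_j\pi_j\le R\min_j\pi_j\}$.

**Assumption 1:** There is a known $K\ge1$ such that, for all $R\ge1$ and all $\pi,\pi'\in\Delta_R$,
$$\|Z(\pi)-Z(\pi')\|_\infty\le KR\,\|\log\pi-\log\pi'\|_\infty .$$

This is the Lipschitz condition of Theorem 1, required for every $L$, with $D=\log K+O(L)$. In exchange, our algorithms do not need the existence of an equilibrium with bounded price ratios. Demand for a good is at most $nR$ on $\Delta_R$. Hence the assumption holds with $K=n^2E$ if all price elasticities are at most $E\ge 1$ in absolute value.

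We will define markets through the money value of their excess demand.

**Lemma 3** *Let $F:\mathbf R^n_{++}\to\mathbf R^n$ be $C$-Lipschitz and homogeneous of degree one. Suppose that $\sum_jF_j=0$ and $F_j(\pi)\ge-W\pi_j$, where $C,W\ge1$. Then $Z_j=F_j/(W\pi_j)$ is a market that satisfies Assumption 1 with $K=2C$. At each of its strong $(1+\varepsilon)$-approximate equilibria,*
$$\Big|\sum_{j\in T}F_j(\pi)\Big|\le\varepsilon W\|\pi\|\qquad\text{for every set }T\text{ of goods.}$$

Proof :

The three defining properties of a market are immediate. Homogeneity and the Lipschitz bound give $|F_j|\le C\max_l\pi_l$. The set $\Delta_R$ is convex in the coordinates $\log\pi$. Along a segment of unit speed in these coordinates, $F_j$ changes at rate at most $C\max_l\pi_l$, and $1/\pi_j$ changes at rate at most $1/\pi_j$. So $Z_j$ changes at rate at most $2CR$. For the last statement, sum $F_j\le\varepsilon W\pi_j$ over $T$ and over its complement, and use $\sum_jF_j=0$. □

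For $l\ne j$, the function $Z_j$ in Lemma 3 is nondecreasing in $\pi_l$ exactly when $F_j$ is.

A *δ-fixed point* of $f:[0,1]^d\to[0,1]^d$ is a point $r$ with $\|f(r)-r\|_\infty\le\delta$. We use three known results.

**Theorem 4**

*(a) [12, 4] For each fixed $d\ge2$ there is a constant $M$ such that a deterministic algorithm needs $\Omega(\delta^{-(d-1)})$ evaluations to find a δ-fixed point of an $M$-Lipschitz map.*

*(b) [12] For some absolute constants $M$ and $\delta>0$, it needs $2^{\Omega(d)}$ evaluations.*

*(c) [14] Finding a δ-fixed point is PPAD-hard for $d=2$, when δ is in binary and $f$ is given by a circuit with gates for maximum, addition and multiplication by rational constants.*

We next move $f$ from the cube to a cone. Let $f$ be $M$-Lipschitz, and put $m=d+1$ and $\eta=1/(m(M+2))$. For $x\in\mathbf R^m_+$ with $X=\sum_ix_i>0$, define
$$r_i(x)=\mathrm{clip}(2mx_i/X-1;\,0,1),\qquad T_i(x)=\frac{1+f_i(r(x))}{2m}\qquad(i\le d).$$
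Let $T_m=1-\sum_{i\le d}T_i$. Set $g(x)=X\,T(x)-x$ and $g(0)=0$.

**Lemma 5** *The map $g$ is homogeneous of degree one, and $\sum_ig_i=0$. Moreover:*

*(i) $|g_i|\le X$ and $g_i\ge X/(2m)-x_i$ for all $i$, and $g_i\le X/m-x_i$ for $i\le d$.*

*(ii) Changing one coordinate of $x$ by $t$ changes each $\eta g_i$ by at most $|t|$.*

*(iii) If $X>0$ and $|g_i(x)|\le\delta X$ for all $i\le d$, then $r(x)$ is a $2m\delta$-fixed point of $f$.*

*(iv) The map $g$ has a zero with $X=1$.*

Proof :

We have $T_i\in[\frac1{2m},\frac1m]$ for $i\le d$, and $T_m\in[\frac1m,1]$. This gives (i).

When one coordinate of $x$ moves at unit speed, $r$ moves at speed at most $2m/X$. So for $i\le d$, the term $XT_i$ changes at rate at most $M+1$, and $g_i$ at rate at most $M+2$. Since $g_m=-\sum_{i\le d}g_i$, (ii) follows.

The hypothesis of (iii) says that $2mx_i/X-1$ is within $2m\delta$ of $f_i(r(x))\in[0,1]$. Clipping to $[0,1]$ does not increase this distance.

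For (iv), take a fixed point $r^*$ of $f$. Put $x_i=(1+r^*_i)/(2m)$ for $i\le d$, and choose $x_m$ so that $X=1$. □

## 3 Embedding Fixed Point Problems into Markets

A *star forest* is a graph whose components are stars. We first describe a family of markets on any star forest with at least two components. The total price of each star is tied to that of the others, which leaves us free to prescribe the forces on the leaves. We then make two choices of forces.

Fix a star forest with $\mu\ge2$ stars and at most $k$ goods. Let $c(l)$ be the center of leaf $l$. Choose $0<\lambda\le1$ and numbers $\rho_l>\lambda$ whose sum over the leaves of any one star is at most 4. Define *clipped prices* $p$ by
$$p_c=\pi_c\ \text{ for a center }c,\qquad p_l=\mathrm{clip}(\pi_l;\ \lambda\pi_{c(l)},\ \rho_l\pi_{c(l)})\ \text{ for a leaf }l.$$
A leaf is *low* if $p_l=\lambda p_{c(l)}$, and *high* if $p_l=\rho_lp_{c(l)}$. Let $S_i$ be the sum of the clipped prices in star $i$, and let $S=\sum_iS_i$.

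A *force* on leaf $l$ is a function $E_l(p)$ on the nonnegative orthant with three properties:

- it is homogeneous of degree one;
- it changes by at most $3|t|$ when one coordinate changes by $t$;
- it is nondecreasing in every coordinate other than $p_l$ and $p_{c(l)}$.

Given forces on all leaves, let $\beta=\lambda/(6k^2)$. For each leaf $l$, and for the center $c$ of each star $i$, define
$$F_l=\beta E_l(p)+p_l-\pi_l,\qquad F_c=\frac S\mu-S_i-\sum_{l:\,c(l)=c}F_l. \tag{1}$$

**Lemma 6** *The functions $Z_j=F_j/(10\pi_j)$ form a market with $K=O(k)$, in which goods that are not adjacent in the forest are substitutes. Let π be a strong $(1+\varepsilon)$-approximate equilibrium with $\varepsilon\le1/40$, scaled so that $S=\mu$. Put $\xi=60k^3\varepsilon/\lambda$. Then:*

*(a) $|S_i-1|\le\xi$ for every star $i$.*

*(b) $E_l\le\xi$ unless $l$ is high, and $E_l\ge-\xi$ unless $l$ is low.*

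*Conversely, π is an equilibrium if $p=\pi$, all $S_i$ are equal, and all forces vanish.*

Proof :

The map $F$ is homogeneous of degree one and $O(k)$-Lipschitz. Its sum over star $i$ is $S/\mu-S_i$, so its total is zero. Since $|E_l|\le3S$, we have
$$\beta\sum_l|E_l|\le\frac{S}{2k}\le\frac S\mu. \tag{2}$$
Lower all coordinates other than $p_l$ and $p_{c(l)}$ to zero. Monotonicity then gives $E_l\ge-3(p_l+p_{c(l)})\ge-6p_l/\lambda$. Hence $\beta E_l+p_l\ge0$ and $F_l\ge-\pi_l$. For the center $c$ of star $i$, (1) and (2) give $F_c\ge-2S_i\ge-10\pi_c$. So Lemma 3 applies with $W=10$.

Let $h\ne j$ be nonadjacent goods, and raise $\pi_h$. No clipped price decreases. If $h$ is a leaf, only $p_h$ can change. If $h$ is a center, only clipped prices in its star can change.

- If $j$ is a leaf, then $p_j$ and $p_{c(j)}$ stay fixed, so $F_j$ does not decrease.
- If $j$ is a center, then $h$ lies in another star. Each clipped price in that star raises $F_j$ at rate at least $1/\mu-3k\beta\ge0$.

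Thus nonadjacent goods are substitutes.

Now let π be an approximate equilibrium. Sum $\pi_l=p_l+\beta E_l-F_l$ over the leaves. By (2) and Lemma 3, $\|\pi\|\le\frac32S+10\varepsilon\|\pi\|$. Hence $\|\pi\|\le2S=2\mu\le k$. The sum of $F$ over any set of goods is therefore at most $10k\varepsilon=\beta\xi$ in absolute value. Applied to a star, this gives (a).

If $l$ is not high, then $p_l\ge\pi_l$, so $\beta E_l\le F_l\le\beta\xi$. If $l$ is not low, then $p_l\le\pi_l$, so $\beta E_l\ge F_l\ge-\beta\xi$. This gives (b). The converse is immediate from (1). □

We say that a market on at most $k$ goods *encodes $f$ with loss $A$* if the following hold.

- It satisfies Assumption 1 with $K=O(k)$, and it has an equilibrium with price ratios $O(k^2)$.
- The vector $Z(\pi)$ can be computed in polynomial time with one evaluation of $f$.
- Every strong $(1+\varepsilon)$-approximate equilibrium yields an $A\varepsilon$-fixed point of $f$, in polynomial time and without evaluating $f$.

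In proving the last property we may assume that $A\varepsilon<1$, since otherwise every point qualifies. A large enough absolute constant in $A$ then makes ε and ξ as small as the proofs below require.

**Lemma 7** *Let $H$ be a triangle or two disjoint edges. Every $M$-Lipschitz map $f:[0,1]^2\to[0,1]^2$ is encoded by an $H$-market with loss $O(M+2)$.*

Proof :

Let $g$ be the map of Lemma 5, with $m=3$. For the triangle, take $F=\eta g$ and $W=1$ in Lemma 3. At an approximate equilibrium, $|g_i|\le\varepsilon X/\eta$. Lemma 5 gives the fixed point and the exact equilibrium.

For two disjoint edges, call the leaves 1 and 2 and the centers $c_1$ and $c_2$. Take $\lambda=1/4$ and $\rho_1=\rho_2=4$. With $x=(p_1,\,p_2,\,p_{c_1}+p_{c_2})$, put
$$E_1=S_2-S_1+\eta g_1(x),\qquad E_2=S_1-S_2+\eta g_2(x).$$
By Lemma 5(ii), each of these is nondecreasing in the clipped prices of the other edge. So they are forces.

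Consider an approximate equilibrium with $X=S=2$ and $\xi\le\eta/40$. By Lemma 6(a), $|E_i-\eta g_i|\le2\xi$.

- If leaf $i$ is low, then $x_i=S_i/5\le1/4$. So $g_i\ge1/12$ and $E_i>\xi$.
- If leaf $i$ is high, then $x_i=4S_i/5\ge3/4$. So $g_i\le-1/12$ and $E_i<-\xi$.

Both cases contradict Lemma 6(b). Hence $|E_i|\le\xi$ and $|g_i|\le3\xi/\eta$ for $i=1,2$, and Lemma 5(iii) applies.

Finally, a zero $x$ of $g$ with $X=2$ has $x_1,x_2\in[\frac13,\frac23]$. The prices $\pi_i=x_i$ and $\pi_{c_i}=1-x_i$ are then an equilibrium. □

The next lemma is the main step. Leaves of the same star must be substitutes, so their forces cannot depend on each other in an arbitrary way. We mask this dependence by adding a multiple of the total leaf price $X$ to every leaf's force. On its own, this term would drive $X$ to a boundary and create spurious equilibria. One extra pair $\{a,b\}$ prevents that. The price of $a$ follows $X$, the price of $b$ moves in the opposite direction, and $b$ feeds back into all the leaves.

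**Lemma 8** *Let $H$ be a star forest on at most $k$ goods. Suppose that one component is a single edge, and that the other components have $m\ge2$ leaves in total. Every $M$-Lipschitz self-map $f$ of $[0,1]^{m-1}$ is encoded by an $H$-market with loss $O(k^9(M+2))$.*

Proof :

Let star 0 be the single edge, with leaf $a$ and center $b$. Number the other leaves $1,\dots,m$, and let $i(l)$ be the star of leaf $l$. Put $x_l=p_l$ and $X=\sum_{l=1}^mx_l$. Choose
$$\kappa=\frac1{32m},\qquad\lambda=\frac{\kappa}{9m},\qquad\rho_a=1,\qquad\rho_l=4\kappa\quad(1\le l\le m).$$
Define
$$E_a=3X-p_a,\qquad E_l=2X+p_b-(1-\kappa)S_{i(l)}+\eta g_l(x).$$
By Lemma 5(ii), $E_l$ increases with each other leaf price $x_{l'}$ at rate at least $2-(1-\kappa)-1>0$. The remaining conditions on forces are clear.

Consider an approximate equilibrium with $S=\mu$ and $\xi\le\kappa/10$. By Lemma 6(a), every center other than $b$ has price in $[\frac34,\frac98]$, and $p_b\le\frac98$. The clipping then gives
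$$\kappa/12\le X\le9/64 .$$

*Step 1: the extra pair.* If $a$ is low, then $E_a\ge\kappa/4-\kappa/(8m)>\xi$. If $a$ is high, then $p_a=S_0/2\ge7/16$, so $E_a\le-1/64<-\xi$. Both cases contradict Lemma 6(b), so $|E_a|\le\xi$. Therefore $p_b=S_0-p_a$ is within $2\xi$ of $1-3X$, and
$$\big|E_l-(\kappa-X+\eta g_l)\big|\le3\xi\qquad(1\le l\le m). \tag{3}$$
The coefficient of $X$ is now negative.

*Step 2: no leaf is high.* If $l$ is high, then $X\ge x_l\ge3\kappa$. Since $|\eta g_l|\le X/2$, inequality (3) gives $E_l\le-\kappa/2+3\xi<-\xi$. This contradicts Lemma 6(b). So $E_l\le\xi$ for all $l$, and hence
$$\kappa-X+\eta g_l\le4\xi\qquad(1\le l\le m). \tag{4}$$
Averaging over $l$ gives $X\ge\kappa-4\xi\ge\kappa/2$.

*Step 3: $g$ is small.* Choose $l$ with $g_l\le0$. By Lemma 5(i),
$$x_l\ge\frac X{2m}\ge\frac\kappa{4m}>\frac{9\lambda}8,$$
so $l$ is not low. Thus $E_l\ge-\xi$, and (3) gives $\kappa-X\ge-4\xi$. By (4), every coordinate of $\eta g$ is at most $8\xi$. The coordinates sum to zero, so $\|g\|_\infty\le8m\xi/\eta$.

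By Lemma 5(iii), $r(x)$ is a δ-fixed point of $f$ with $\delta=32m^2\xi/(\eta\kappa)=O(k^9(M+2)\varepsilon)$.

For an exact equilibrium, take a zero $x$ of $g$ with $X=\kappa$. Put $\pi_l=x_l$ and $\pi_a=3\kappa$, and price the centers so that every star has total price 1. Since $\kappa/(2m)\le x_l\le\kappa$, no price is clipped, and all forces vanish. The price ratios are $O(k^2)$. □

**Lemma 9** *Let $H$ have $k$ vertices and not be a star, and let $2\le d\le\max(2,\lceil k/2\rceil-2)$. Every $M$-Lipschitz self-map of $[0,1]^d$ is encoded by an $H$-market on $k$ goods with loss $O(k^9(M+2))$.*

Proof :

It suffices to use a subgraph of $H$, giving all unused goods zero excess demand. A graph whose edges pairwise intersect is a star or a triangle. So Lemma 7 covers $d=2$.

If $d>2$, then $H$ has matching number μ with $2\le\mu\le k/2$. By Gallai's identity, a minimum edge cover of $H$ has $k-\mu$ edges. Such a cover is a spanning star forest, and so it has μ components. Replace its smallest star by one of that star's edges. The other stars have
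$$m\ge(k-\mu)\Big(1-\frac1\mu\Big)=k+1-\Big(\mu+\frac k\mu\Big)\ge\frac k2-1$$
leaves, so $m-1\ge d$. Pad the map with constant coordinates and apply Lemma 8. □

A single star has no second component to supply negative feedback. It can still express every monotone fixed point problem. The *Tarski problem* asks for a fixed point of an order-preserving map $\tau:\{1,\dots,N\}^d\to\{1,\dots,N\}^d$, given by an oracle.

**Lemma 10** *The Tarski problem can be solved in polynomial time from strong $(1+\varepsilon)$-approximate equilibria of at most $d\log_2N+1$ markets, where $\varepsilon=(3dN)^{-d-4}$. Each is an $H$-market for the star with $d$ leaves and has $K=(dN)^{O(1)}$. A demand query takes at most $d+1$ evaluations of τ.*

Proof :

We maintain a box $B$ with integer corners whose grid points τ maps into $B$. Initially $B=[1,N]^d$. For $z\in B$, let
$$\bar\tau(z)=\int_0^1\tau(\lfloor z+t\mathbf 1\rfloor)\,dt .$$
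This map is order-preserving and $dN$-Lipschitz. It takes values in $B$ and can be computed with $d+1$ evaluations. It also satisfies $\tau(\lfloor z\rfloor)\le\bar\tau(z)\le\tau(\lceil z\rceil)$.

Let $c$ be the center, and let $z$ be the vector $(\pi_l/\pi_c)_l$ clipped coordinatewise to $B$. Put
$$F_l=\pi_c\,\bar\tau_l(z)-\pi_l,\qquad F_c=-\sum_lF_l.$$
Any two leaves are substitutes, and Lemma 3 applies with $W=dN$ and $C=(dN)^{O(1)}$.

At an approximate equilibrium, $\|\pi\|\le(1+dN)\pi_c+\varepsilon dN\|\pi\|$, so $\|\pi\|\le4dN\pi_c$. Hence $|\bar\tau_l(z)-\pi_l/\pi_c|\le4d^2N^2\varepsilon$ for each $l$. Clipping gives $\|\bar\tau(z)-z\|_\infty\le4d^2N^2\varepsilon$. The following claim is proved in the Appendix.

**Claim 1:** From $z$ one can compute grid points $v\le u$ in $B$ with $\tau(v)\le v$ and $\tau(u)\ge u$.

If $u=v$, this is a fixed point. Otherwise the boxes $\{y\in B:y\le v\}$ and $\{y\in B:y\ge u\}$ are disjoint, and both are invariant. We continue with one that has at most half of the grid points of $B$. □

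## 4 Algorithmic Implications of the Embeddings

We first read off the lower bounds. We then show that, for a fixed graph, being a star is also sufficient for a polynomial-time algorithm.

**Theorem 11** *Let $H$ have $k$ vertices and not be a star. Consider the problem of finding a strong $(1+\varepsilon)$-approximate equilibrium of an $H$-market on $k$ goods. Restrict it to markets that satisfy Assumption 1 with $K=O(k)$ and have an equilibrium with price ratios $O(k^2)$.*

*(a) For fixed $H$, every deterministic algorithm makes $\Omega(\varepsilon^{-\max(1,\lceil k/2\rceil-3)})$ demand queries in the worst case.*

*(b) For a sufficiently small absolute constant $c>0$ and $\varepsilon=c/k^9$, every deterministic algorithm makes $2^{\Omega(k)}$ demand queries in the worst case.*

*(c) For fixed $H$, the problem is PPAD-hard when ε is in binary and $Z$ is given by an arithmetic circuit that can be evaluated in polynomial time.*

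Proof :

Combine Lemma 9 with the three parts of Theorem 4. For (a) and (b), take $d=\max(2,\lceil k/2\rceil-2)$. For (c), take $d=2$. The circuit for $f$ yields a Lipschitz constant $M$ of polynomial bit length, so the required ε has polynomial bit length too. □

We turn to the algorithms. Let $Z$ be an $H$-market satisfying Assumption 1, let $V$ be the vertex set of $H$, and let $0<\varepsilon\le1$. In this section, "efficiently" means in time polynomial in $n$, $\log K$, $\log(1/\varepsilon)$ and the bit lengths of the arguments.

Put $\gamma=\varepsilon/2$, and add a small Cobb-Douglas trader:
$$Y_j(\pi)=Z_j(\pi)+\gamma\Big(\frac{\|\pi\|}{n\pi_j}-1\Big).$$
The function $Y$ satisfies homogeneity and Walras' law. It suffices to find π with $Y_j(\pi)\le\gamma$ for all $j$, since then $Z_j(\pi)\le\varepsilon$.

Let θ be the power of two with $\gamma/(8n)<\theta\le\gamma/(4n)$. Then $\pi_jY_j\ge4\theta\|\pi\|-2\pi_j$. So for every nonempty set $T$ of goods,
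$$\pi(T)\le\theta\|\pi\|\quad\Longrightarrow\quad\sum_{j\in T}\pi_jY_j(\pi)\ge2\theta\|\pi\|. \tag{5}$$
In particular, $Y_j\ge2$ whenever $\pi_j\le\theta\|\pi\|$.

We use the standard existence theorem [13, Proposition 17.C.1]. It says that a continuous excess demand function has a zero if it is homogeneous, satisfies Walras' law, is bounded below, and has a largest coordinate tending to infinity at the boundary of the price simplex. Thus $Y$ has a zero.

For $x\in\mathbf R^V_{++}$ and $0\le\delta\le\theta$, a *δ-completion* of $x$ is a price vector π that equals $x$ on $V$ and has $|Y_j(\pi)|\le\delta$ for all $j\notin V$.

**Lemma 12** *Let π and π′ be δ-completions of $x$ and $x'$. Then $\pi(V)>\theta\|\pi\|$, and $\pi_j>\theta\|\pi\|$ for $j\notin V$. If $x'\le x$, then $\pi'\le(1+\delta/\theta^2)\pi$. In general,*
$$\|\log\pi-\log\pi'\|_\infty\le\|\log x-\log x'\|_\infty+\delta/\theta^2 .$$

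Proof :

Walras' law gives $\sum_{j\in V}\pi_jY_j\le\delta\|\pi\|$. So the two lower bounds follow from (5).

Let $x'\le x$, and suppose that $t=\max_j\pi'_j/\pi_j$ exceeds 1. The maximum is attained at some $j\notin V$, and this good is a substitute for every other good. Since $t\pi\ge\pi'$ with equality at $j$, we have $Z_j(t\pi)\ge Z_j(\pi')$. Hence
$$2\delta\ge Y_j(t\pi)-Y_j(\pi')\ge\frac{\gamma\,(t\|\pi\|-\|\pi'\|)}{n\pi'_j}\ge\frac{4\theta\,(t-1)\,\pi'(V)}{\|\pi'\|}\ge4\theta^2(t-1).$$
This proves the comparison. The last statement follows by rescaling one of the two vectors and applying the comparison in both directions. □

**Lemma 13** *Every $x$ has a unique 0-completion $\pi(x)$. For rational $x\in[\theta,1/\theta]^V$ and $\delta>0$, a δ-completion can be computed efficiently.*

Proof :

Uniqueness follows from Lemma 12. If $V$ contains all goods, there is nothing more to prove.

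Otherwise, merge $V$ into one good 0, made of the goods of $V$ with their price ratios frozen. Let $w=x/\|x\|$. To prices $q=(q_0,(q_j)_{j\notin V})$ associate the vector π that equals $q_0w$ on $V$ and $q_j$ elsewhere. Define
$$Y'_0(q)=\sum_{j\in V}w_jY_j(\pi),\qquad Y'_j(q)=Y_j(\pi)\quad(j\notin V).$$
Then $Y'/(1+\gamma)$ is a market. It satisfies weak GS, because every edge of $H$ lies inside $V$. It inherits (5), and it inherits a Lipschitz bound of polynomial bit length on $[\theta/4,2]^{n-k+1}$. By the existence theorem it has a zero. After scaling, this zero gives $\pi(x)$. By (5), it also gives an equilibrium in $[\theta,1]^{n-k+1}$.

Theorem 1 now efficiently finds $q$ with $Y'_j(q)\le\delta\theta$ for all $j$. By (5), each $q_j$ exceeds $\theta\|q\|$. Walras' law then gives $Y'_j(q)\ge-\delta$. Scaling $q$ so that $q_0=\|x\|$ yields a δ-completion. □

Let $\bar Y(x)=Y(\pi(x))$. By Lemma 12, all δ-completions of points of $[\theta,1/\theta]^V$ lie in $\Delta_R$ with $R=n\theta^{-4}$. On this set $Y$ is Λ-Lipschitz in $\log\pi$, with $\Lambda=(K+1)R$. Lemmas 12 and 13 have three consequences for $x\in[\theta,1/\theta]^V$:

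- $\bar Y$ is $(\Lambda/\theta)$-Lipschitz.
- $\bar Y(x)$ can be evaluated efficiently to any accuracy.
- If $\bar Y_j(x)\le2\theta$ for all $j\in V$, a sufficiently accurate completion of $x$ is a strong $(1+\varepsilon)$-approximate equilibrium of $Z$. This uses $2\theta\le\gamma/2$.

Call a point $x$ with the last property *good*.

Fix $c\in V$ and set $x_c=1$. Restrict the other coordinates to $\Gamma=\{\theta,\theta+h,\dots,1/\theta\}$, where $h$ is the largest power of two not exceeding $\theta^3/\Lambda$. Then $|\Gamma|=(nK/\varepsilon)^{O(1)}$. The values of $\bar Y$ at points within distance $h$ differ by at most $\theta^2$.

**Lemma 14** *If $H$ is a star with center $c$, there is an efficiently computable order-preserving self-map of $\Gamma^{k-1}$ all of whose fixed points are good.*

Proof :

For each leaf $l$, let $\zeta_l(x)$ be a deterministic estimate of $\bar Y_l(x)$ with error at most $\sigma=h\theta^2$. Let $s_l(x)$ be $1$ if $\zeta_l(x)>\theta^2$, be $-1$ if $\zeta_l(x)<-\theta^2$, and be $0$ otherwise. Define
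$$\tau_l(x)=\mathrm{clip}(x_l+h\,s_l(x);\ \theta,\ 1/\theta).$$

To check that τ preserves order, let $x'$ be obtained from $x$ by raising one leaf $l'$ by $h$.

Suppose first that $l'\ne l$. By Lemma 12, $\pi(x')\ge\pi(x)$, with equality at $l$ and $c$. Good $l$ is a substitute for every good except possibly $c$, so $Z_l$ does not decrease. The Cobb-Douglas term increases by at least $\gamma h/(nx_l)\ge4\sigma$. Hence $\zeta_l(x')\ge\zeta_l(x)$ and $\tau_l(x')\ge\tau_l(x)$.

Suppose next that $l'=l$. Then $\zeta_l$ changes by at most $\theta^2+2\sigma\le2\theta^2$. So $s_l$ drops by at most one, and again $\tau_l(x')\ge\tau_l(x)$.

Now let $x$ be a fixed point, and let $\pi=\pi(x)$. If $x_l=\theta$, then (5) gives $\bar Y_l\ge2$, so $\tau_l(x)>x_l$, which is impossible. Therefore no $s_l$ equals $-1$, and $\bar Y_l\ge-2\theta^2$ for every leaf. Since $\pi_c=1$, Walras' law gives
$$\bar Y_c\le2\theta^2\|\pi\|.$$
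By (5), this forces $\|\pi\|<1/\theta$. So no $x_l$ equals $1/\theta$, and every $s_l$ is zero. We conclude that $\bar Y_l\le2\theta^2$ for all leaves and that $\bar Y_c\le2\theta$. □

**Theorem 15** *Given $H$ and a demand oracle for an $H$-market satisfying Assumption 1, a strong $(1+\varepsilon)$-approximate equilibrium can be computed deterministically:*

*(a) for any $H$, in time $(nK/\varepsilon)^{O(k)}$;*

*(b) for any star, in time $(nK/\varepsilon)^{O(1)}$;*

*(c) for a fixed star, in time polynomial in $n$, $\log K$ and $\log(1/\varepsilon)$.*

Proof :

Scale a zero of $Y$ so that $\pi_c=1$. By (5), all its prices lie in $[\theta,1/\theta]$. Hence some grid point has $\|\bar Y\|_\infty\le\theta^2$. For (a), evaluate $\bar Y$ with error $\theta^2$ at every grid point, and accept a point whose estimates are all at most $2\theta^2$. Such a point exists and is good.

For (b), iterate the map of Lemma 14 from the least grid point. The iterates increase, so they reach a fixed point within $k|\Gamma|$ steps.

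For (c), use the algorithm of Dang, Qi and Ye [8] (see also [11]). It solves the Tarski problem on $\{1,\dots,N\}^d$ with $O((\log N)^d)$ evaluations. □

Lemmas 10 and 14 together give the following.

**Theorem 16** *Consider finding strong $(1+\varepsilon)$-approximate equilibria of $H$-markets that satisfy Assumption 1, where $H$ is a given star with $d$ leaves, and $d$ is part of the input. This problem and the Tarski problem in dimension $d$ are equivalent under polynomial-time oracle reductions. The numbers $K$, ε and $N$ are written in binary.*

### Consequences for specific patterns of complementarity

The statements here concern deterministic algorithms for markets that satisfy Assumption 1.

Theorem 1 survives one complementary pair, and more generally a bounded number of pairs that share a good. It fails for four goods split into two complementary pairs, even though each of the four cross pairs consists of substitutes.

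A large star describes a market in which one good, such as money, is exempt from weak GS. These markets have an approximation scheme when $K$ is polynomially bounded. An algorithm polynomial in $\log K$ and $\log(1/\varepsilon)$ for all of them would solve the Tarski problem in polynomial time. It would then also solve simple stochastic games [11]. If one further pair of goods, not involving money, is exempted, even the approximation scheme is impossible.

For any family of graphs, Theorems 11(a) and 15 show that time polynomial in $n$, $K$ and $1/\varepsilon$ is achievable exactly when the members that are not stars have bounded size.

## 5 Further Work

We have determined the exponent of $1/\varepsilon$ only up to a constant factor. Its exact value should depend on more than the number of vertices of $H$.

An edge of $H$ exempts both cross-price effects of a pair. One could instead exempt ordered pairs. Our proofs do not give a classification of the resulting directed graphs.

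Finally, it would be interesting to know which natural families of utility functions remain hard when their complementarities are confined to a prescribed graph.

## Appendix

**Claim 1 from the proof of Lemma 10**

Let $z\in B$ satisfy $\|\bar\tau(z)-z\|_\infty\le\delta$, where $\delta=4d^2N^2(3dN)^{-d-4}$. Then one can compute grid points $v\le u$ in $B$ with $\tau(v)\le v$ and $\tau(u)\ge u$.

Proof :

Let $\delta_i=(3dN)^i\delta$, so that $\delta_{d+1}<1/2$. Consider the distances from the $d$ coordinates of $z$ to their nearest integers. One of the $d+1$ intervals $(\delta_i,\delta_{i+1}]$, $0\le i\le d$, contains none of these distances. Fix such an $i$.

Round every coordinate whose distance is at most $\delta_i$, and call the result $z'$. Since $\bar\tau$ is $dN$-Lipschitz,
$$\|\bar\tau(z')-z'\|_\infty\le\delta+(dN+1)\delta_i\le\delta_{i+1}.$$
Each coordinate of $z'$ is either an integer or more than $\delta_{i+1}$ away from every integer. Let $u=\lceil z'\rceil$ and $v=\lfloor z'\rfloor$. Then, for each $l$,
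$$\tau_l(u)\ge\bar\tau_l(z')\ge z'_l-\delta_{i+1}>u_l-1 .$$
Since $\tau_l(u)$ is an integer, $\tau(u)\ge u$. In the same way $\tau_l(v)\le z'_l+\delta_{i+1}<v_l+1$, so $\tau(v)\le v$. □
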